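# The Price of Rectangles: Tight Limits for Fragmented Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

2D-Shapley values the cells of a data matrix using only models trained on submatrices. We determine how well *any* method with this access can select useful cells. Suppose that the utility is monotone and submodular in the cells, and that a fraction $\alpha$ of a large matrix is to be kept. Random selection attains an $\alpha$ share of the optimum, and greedy selection with unrestricted training attains $1-1/e$. We prove that with subexponentially many submatrix trainings the best possible share is $(1+o(1))\,\alpha\ln(1/\alpha)$ as $\alpha\to0$. If the utility of every submatrix is known, the best possible share is $\Theta(\sqrt\alpha)$. The lower bounds hold for every valuation rule, whatever its axioms, and are matched by new selection algorithms.

## 1 Introduction

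Data values are computed in order to decide which data to buy, keep or inspect. When several parties own different parts of a table, these decisions concern individual cells. Most learners cannot be trained on an arbitrary set of cells. Liu et al. (2023) therefore proposed to train only on *rectangles*, each formed by a set of samples and a set of features. Their 2D-Shapley value combines the resulting utilities into a score for every cell.

**Example 1.** A buyer can afford 1% of the cells of a table. Before buying, it may have a model trained on any rectangle. *How much better than a random purchase can it do?*

**Example 2.** In a table, 2% of the cells are useless. Deleting one of them costs almost nothing, while deleting any other cell hurts. *Can training on rectangles locate them?*

One could try to improve 2D-Shapley on these tasks with other weights, other axioms or adaptive sampling. We find the limit of all such improvements.

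**Technical Challenges.** Standard planted lower bounds hide a valuable set from *all* queries, so they cannot go below the greedy guarantee of $1-1/e$. We need a set that ordinary deletion tests expose at once, but that adaptively chosen rectangles of every size miss. For the algorithms, the difficulty is that the selected set is usually not a rectangle, so its utility can never be measured.

**Contributions.**

- We construct utilities in which a random set of cells contributes half of the total value additively, yet is invisible to exponentially many rectangle evaluations.
- We find the optimal guarantee for efficient selection, including its leading constant. It exceeds that of random selection only by a factor $\ln(1/\alpha)$.
- We find the optimal guarantee with unlimited rectangle evaluations, up to a constant factor.

The table summarizes the results for an $n\times n$ matrix, with $n\to\infty$ first and then $\alpha\to0$.

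| Method | Worst-case share of the optimum |
|---|---|
| Top cells by exact 2D-Shapley | $0$ |
| Random cells | $\alpha$ |
| **Best method using $e^{o(n)}$ rectangles** | $(1+o(1))\,\alpha\ln(1/\alpha)$ |
| **Best method using all rectangles** | $\Theta(\sqrt\alpha)$ |
| Greedy, using arbitrary cell sets | at least $1-1/e$ |

## 2 Background and Related Work

Let $N$ index the samples and $M$ the features. Let $h(S,F)$ be the utility of the rectangle $S\times F$. For $i\notin S$ and $j\notin F$, Liu et al. (2023) define the counterfactual
$$M_h^{i,j}(S,F)=h(S\cup i,F\cup j)+h(S,F)-h(S\cup i,F)-h(S,F\cup j).$$
The 2D-Shapley value $\psi^{2d}_{ij}$ is its expectation when $S$ and $F$ are the predecessors of $i$ and $j$ in independent random orders. They characterize this value by linearity, dummy, symmetry and efficiency axioms. They evaluate it experimentally on cell removal and outlier localization. Sun et al. (2024) report better empirical results with 2D-OOB, which uses out-of-bag predictions on individual samples and so lies outside our model.

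For sample-wise valuation, Wang et al. (2024) show that Data Shapley can be no better than random selection when the utility is unconstrained; see also Tian et al. (2026). Fried (2026) describes the information that all semivalues discard. These results concern particular summaries of a utility. Ours concern everything that can be computed from $h$.

The closest technical work studies submodular maximization with restricted access. Unrestricted queries give the ratio $1-1/e$ (Nemhauser et al., 1978). Queries whose size equals the budget give $1/2$ (Feige and Tennenholtz, 2017). Queries of bounded size give no constant ratio (Downie et al., 2022), and neither do polynomially many random samples (Balkanski et al., 2017). Those lower bounds rely on the queries being small or nonadaptive. We know of no earlier bound for rectangles.

We borrow two sets of ideas. Defining hard utilities through smooth functions, flattened near balanced inputs, is due to Mirrokni et al. (2008) and Vondrák (2013). Hiding a good set among decoys with the help of masking elements comes from Balkanski et al. (2017), as does the algorithmic idea of playing a random set against a shortlist.

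## 3 How Well Can Cells Be Selected?

We first formulate the problem and examine ranking by 2D-Shapley. We then state the main results. All proofs are in the appendices.

### 3.1 Problem Formulation

Let $|N|=|M|=n$ and $V=N\times M$. A *cell utility* is a monotone submodular function $U:2^V\to\mathbb R$ with $U(\emptyset)=0$. Thus cells never hurt and have diminishing returns. Our lower bounds also hold for every larger class of utilities. The 2D utility of $U$ is $h(S,F)=U(S\times F)$, and we write $U(X\mid Y)=U(X\cup Y)-U(Y)$.

Fix $\alpha\in(0,1)$, and put $k=\lfloor\alpha n^2\rfloor$ and $\mathrm{OPT}=\max_{|X|\le k}U(X)$.

A *selector* is a randomized algorithm that evaluates $h$ adaptively and returns a set $X$ of at most $k$ cells. The set need not be a rectangle, and running time is unrestricted. The selector has *ratio* $\gamma$ if $\mathbb E\,U(X)\ge\gamma\,\mathrm{OPT}$ for every cell utility.

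### 3.2 A Naive Baseline: Ranking by 2D-Shapley

The obvious selector keeps the cells with the highest values. On large matrices its guarantee is worse than that of random selection.

**Proposition 3.1.** *For fixed $\alpha<1/2$, keeping the $k$ cells of largest 2D-Shapley value has ratio at most $(1+o(1))/\ln n$.*

### 3.3 Our Results: Optimal Selection from Rectangles

#### 3.3.1 What the Counterfactual Can Miss

**Theorem 3.2 (Hiding Theorem).** *Fix $\beta,\varepsilon\in(0,1)$. There are a constant $c_0>0$, a function $g$, and, for all large $n$, uniformly bounded cell utilities $(U_T)_{T\subseteq V}$ with the following properties. Let $T$ contain each cell independently with probability $\beta$.*

*(a) With probability $1-o(1)$, every $X\subseteq V$, of density $z=|X|/n^2$, and every cell $c$ satisfy*
$$\Big|U_T(X)-\frac{|X\cap T|}{\beta n^2}-z\ln\frac ez\Big|\le\varepsilon,\qquad \Big|n^2\,U_T(c\mid V\setminus c)-\frac{\mathbf 1[c\in T]}{\beta}\Big|\le\varepsilon .$$

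*(b) For any algorithm making at most $e^{c_0n}$ evaluations, with probability $1-o(1)$ every evaluation $h(S,F)$ returns $g(|S||F|/n^2)$.*

The construction rests on one property of rectangles: they contain $(i,j)$ and $(i',j')$ exactly when they contain $(i,j')$ and $(i',j)$. For each pair of cells in $T$, we make the two opposite corners slightly redundant. On a typical rectangle this redundancy cancels the value of $T$ exactly. On $T$ itself it cancels only a small part when $\beta$ is small. The term $z\ln(e/z)$ is the background utility needed to supply the redundancy.

#### 3.3.2 Efficient Selection

**Theorem 3.3 (Optimal Efficient Ratio).** *Let $\ell=\ln(1/\alpha)$. There is $c_\alpha>0$ such that the following hold for all large $n$.*

*(a) Every selector making at most $e^{c_\alpha n}$ evaluations has ratio at most $\alpha(\ell+2)$.*

*(b) If $\ell\ge5$, a selector making $O(n^3)$ nonadaptive evaluations has ratio at least $\alpha(\ell-3\ln\ell-2)$.*

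The algorithm treats counterfactuals as certificates. Within one rectangle, the cells with large counterfactuals are guaranteed to be jointly valuable. If no rectangle in a random chain gives a good certificate, then the optimum is being cancelled by redundancy at about $\ell$ different scales. That much redundancy forces small random sets to be about $\ell$ times better than the trivial bound.

#### 3.3.3 Selection with the Whole 2D Utility

**Theorem 3.4 (Optimal Unrestricted Ratio).** *There is an absolute constant $C_0$ such that, for every $\alpha$ and all large $n$:*

*(a) Every selector has ratio at most $C_0\sqrt\alpha$, even if it evaluates all rectangles.*

*(b) Some selector has ratio at least $\sqrt\alpha/5$.*

For (a), we build $\Theta(\alpha^{-1/2})$ cell utilities that have disjoint valuable sets and *identical* 2D utilities. For (b), a linear program turns $h$ into nonnegative cell scores. Up to an additive term, these scores bound the utility of every set of cells from above.

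## 4 Consequences for Cell Valuation

**Selecting Fragments.** Liu et al. suggest two-dimensional versions of other values, such as Banzhaf and Beta Shapley. Theorem 3.3(a) applies to all of them when they are estimated by sampling, with any post-processing. Theorem 3.4(a) applies when they are computed exactly. In Example 1, no efficient method can guarantee 7% of the optimum on large tables, while greedy selection with cell-level training guarantees 63%.

**Localizing Useless Cells.** Apply Theorem 3.2 with $\beta=0.98$. The cells outside $T$ are the useless cells of Example 2, and $n^2+1$ cell-level evaluations identify all of them. An efficient rectangle-based method sees, with probability $1-o(1)$, answers that do not depend on $T$. Inspecting its lowest-ranked fraction $t$ of the cells therefore finds, in expectation, a fraction $t+o(1)$ of the useless ones. Random inspection does the same.

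## 5 Conclusion

Training only on rectangles avoids incomplete matrices, but it lowers the achievable selection guarantee from a constant to $\alpha\ln(1/\alpha)$, or to $\Theta(\sqrt\alpha)$ with unlimited evaluations. These are worst-case results for large square matrices, and they do not contradict good performance for particular learners. They show that a better guarantee needs information beyond $h$, or assumptions beyond diminishing returns. The constant in Theorem 3.4, and the case in which $\alpha$ shrinks quickly with $n$, remain open.

## Appendix A. Proof of Proposition 3.1

Let $D$ be a cyclic diagonal of $V$, and consider the utility $\mathbf 1[X\cap D\ne\emptyset]$. For $(i,j)\in D$, the counterfactual is $1$ if $S\times F$ misses $D$, and $0$ otherwise. Generating the two orders by independent uniform arrival times gives
$$\psi^{2d}_{ij}=\int_0^1\!\!\int_0^1(1-pq)^{n-1}\,dp\,dq=\frac{H_n}{n},$$
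where $H_n$ is the harmonic number. By symmetry and efficiency, every other cell has value $-\nu$, where $\nu=(H_n-1)/(n^2-n)>0$.

Now take $r=\lceil\alpha n\rceil$ distinct cyclic diagonals $D_1,\dots,D_r$, with union $Z$, and let
$$U(X)=\sum_{t=1}^r\mathbf 1[X\cap D_t\neq\emptyset]+\frac{H_n}{n}|X\setminus Z|.$$
Cells in $Z$ have value $H_n/n-(r-1)\nu$, and all others have the smaller value $H_n/n-r\nu$. The selected set therefore lies in $Z$ and has utility at most $r$. For large $n$ there are at least $k$ cells outside $Z$, so $\mathrm{OPT}\ge kH_n/n=(1-o(1))\,r\ln n$. ∎

## Appendix B. Proofs of the Algorithmic Guarantees

### B.1 Preliminaries

The function $U(X\mid Y)$ is subadditive in $X$ and nonincreasing in $Y$. We also use two standard facts.

**(F1)** If $X$ is divided into $b$ possibly empty parts and $X'$ is the union of $a$ uniformly chosen parts, then $\mathbb E\,U(X'\mid Y)\ge\frac ab\,U(X\mid Y)$. Indeed, when the parts are added in random order, their expected gains are nonincreasing.

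**(F2)** If $X_1,\dots,X_t$ are disjoint subsets of $Y$, then $\sum_l U(X_l\mid Y\setminus X_l)\le U(\bigcup_lX_l)$. This follows by adding the sets one at a time.

For $i\in S$ and $j\in F$, define the row and cell marginals
$$r_i(S,F)=h(S,F)-h(S\setminus i,F),\qquad \mu_{ij}(S,F)=U\big((i,j)\mid (S\times F)\setminus(i,j)\big).$$
A selector can observe $r_i$, but in general it cannot observe $\mu_{ij}$. For $T\subseteq V$, write $T_i=\{j:(i,j)\in T\}$.

**Lemma B.1.** *For $i\in S$ and $F,B\subseteq M$,*
$$r_i(S,F\cup B)-r_i(S,F)\le\sum_{j\in B\setminus F}\mu_{ij}(S,F\cup j).$$

*Proof.* Put $Y=(S\setminus i)\times(F\cup B)$. Then
$$r_i(S,F\cup B)=U(i\times F\mid Y)+U\big(i\times(B\setminus F)\mid Y\cup(i\times F)\big).$$
The first term is at most $r_i(S,F)$. Split the second into single cells by subadditivity. For each $j\in B\setminus F$, the conditioning set contains $(S\times(F\cup j))\setminus(i,j)$. ∎

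**Lemma B.2.** *Let $S$ be uniform among the row sets of a fixed positive size. For every $T\subseteq V$,*
$$\sum_{i\in N}\mathbb E\Big[U\big(i\times T_i\mid(S\setminus i)\times M\big)\,\Big|\,i\in S\Big]\ge U(T)-\mathbb E\,h(S,M).$$

*Proof.* Take an unconditioned copy $S'$ of $S$. Delete $i$ from it if present, and a uniform element otherwise. The result is a subset of $S'$ with the law of $S\setminus i$ given $i\in S$. Hence the $i$th term is at least $\mathbb E\,U(i\times T_i\mid S'\times M)$. These quantities sum to at least $\mathbb E\,U(T\mid S'\times M)\ge U(T)-\mathbb E\,h(S',M)$. ∎

### B.2 Proof of Theorem 3.3(b)

Let $s=\lceil n/\ell^2\rceil$ and $f_0=\lceil\alpha\ell^3n\rceil$. For $\ell\ge5$ and large $n$, we have $f_0<n$ and $sf_0\ge k$. Put $p=s/n$, $q=f_0/n$ and $\alpha'=k/n^2$.

**Algorithm 1.**

1. Draw a uniform set $S$ of $s$ rows and an independent uniform order of the columns. Let $F_f$ be the first $f$ columns.
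2. For each $f\in\{f_0,n\}$, one candidate is a uniform $k$-subset of $S\times F_f$, to be drawn after step 4. Its certificate is $k\,h(S,F_f)/(sf)$.
3. For each $f>f_0$, compute $m_{ij}=M_h^{i,j}(S\setminus i,F_f\setminus j)$ for all $(i,j)\in S\times F_f$. One candidate consists of the $k$ cells with largest $m_{ij}$. Its certificate is the sum of $\max(m_{ij},0)$ over these cells.
4. Return the candidate with the largest certificate.

This takes $O(n^3)$ evaluations. Each certificate is at most the expected utility of its candidate. In step 2 this is (F1). In step 3 it follows from (F2), since Lemma B.1 gives
$$m_{ij}=r_i(S,F_f)-r_i(S,F_f\setminus j)\le\mu_{ij}(S,F_f).$$
So it suffices to bound from below the expectation $\Gamma$ of the largest certificate.

Let $T$ be optimal, and define
$$\Delta_f=\mathbb E\sum_{i\in S}r_i(S,F_f),\qquad W=\mathbb E\sum_{i\in S}U\big(i\times T_i\mid(S\setminus i)\times M\big).$$
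Step 2, (F2) and Lemma B.2 give
$$\Delta_{f_0}\le\mathbb E\,h(S,F_{f_0})\le\frac{pq\,\Gamma}{\alpha'},\qquad W\ge p\Big(\mathrm{OPT}-\frac{p\,\Gamma}{\alpha'}\Big).\tag{1}$$

Fix $f>f_0$ and $i\in S$. Add row $i$ to $(S\setminus i)\times F_f$ by inserting its cells of $T$ first and then the others one at a time. By submodularity,
$$r_i(S,F_f)\ge U\big(i\times(T_i\cap F_f)\mid(S\setminus i)\times M\big)+\sum_{j\in F_f\setminus T_i}m_{ij}.$$
Sum over $i\in S$ and take expectations. By (F1), the first term on the right contributes at least $fW/n$. The expected sum of $m_{ij}$ over the whole rectangle is $f(\Delta_f-\Delta_{f-1})$. The part of that sum over $T$ has expectation at most $\Gamma$, because $|T|\le k$. Thus
$$\Delta_f\ge\frac{fW}{n}+f(\Delta_f-\Delta_{f-1})-\Gamma,$$
which rearranges to
$$\frac{\Delta_{f-1}}{f-1}-\frac{\Delta_f}{f}\ge\frac{W}{n(f-1)}-\frac{\Gamma}{f(f-1)}.$$
Summing over $f_0<f\le n$ and using $\Delta_n,W\ge0$ gives $\Delta_{f_0}\ge qW\ln(1/q)-\Gamma$. Together with (1),
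$$\Gamma\ge\frac{\alpha'\ln(1/q)}{1+p\ln(1/q)+\alpha'/(pq)}\,\mathrm{OPT}.$$
As $n\to\infty$, the numerator tends to $\alpha(\ell-3\ln\ell)$ and the denominator tends to a number below $1+2/\ell$. The limit of the fraction therefore exceeds $\alpha(\ell-3\ln\ell-2)$. ∎

### B.3 Proof of Theorem 3.4(b)

Let $S$ and $F$ be independent uniform sets of size $\lfloor\sqrt k\rfloor=pn$, so that $p\to\sqrt\alpha$. Define
$$\bar h=\mathbb E\,h(S,F),\qquad D_i(B)=\mathbb E\big[r_i(S,F\cup B)-r_i(S,F)\mid i\in S\big].$$
Both quantities are determined by $h$.

**Algorithm 2.**

1. Find $y\in\mathbb R_{\ge0}^V$ of minimum sum subject to $\sum_{j\in B}y_{ij}\ge D_i(B)$ for all $i\in N$ and $B\subseteq M$.
2. Let $Z$ consist of the $\lceil k/p\rceil$ cells with largest $y_{ij}$.
3. With probability $1/4$, return a uniform $k$-subset of $Z$. Otherwise return the random rectangle $S\times F$.

We first bound the sum of $y$. Put $y^*_{ij}=\mathbb E[\mu_{ij}(S,F)\mid i\in S,\,j\in F]$. Given $j\notin F$, replacing a uniform element of $F$ by $j$ produces a subset of $F\cup j$ with the law of $F$ given $j\in F$. Since $\mu_{ij}$ is nonincreasing in the column set, Lemma B.1 shows that $y^*$ is feasible. By (F2),
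$$\sum_V y_{ij}\le\sum_Vy^*_{ij}=p^{-2}\,\mathbb E\sum_{S\times F}\mu_{ij}(S,F)\le\bar h/p^2.\tag{2}$$

Next, let $T\subseteq V$ be arbitrary. We have $r_i(S,F\cup T_i)\ge U(i\times T_i\mid(S\setminus i)\times M)$. Also, (F2) gives $\sum_i\mathbb E[r_i(S,F)\mid i\in S]\le\bar h/p$, and (F1) gives $\mathbb E\,h(S,M)\le\bar h/p$. Lemma B.2 now yields
$$\sum_{T}y_{ij}\ge\sum_iD_i(T_i)\ge U(T)-2\bar h/p.\tag{3}$$

By (2), every cell outside $Z$ has $y_{ij}\le\bar h/(pk)$. Applying (3) to the part of an optimal set outside $Z$ gives $\mathrm{OPT}\le U(Z)+3\bar h/p$. By (F1), the algorithm obtains at least
$$\tfrac14(p-o(1))\,U(Z)+\tfrac34\bar h\ge\big(\tfrac14\sqrt\alpha-o(1)\big)\mathrm{OPT}.\qquad∎$$

## Appendix C. Proofs of Theorem 3.2 and Theorem 3.3(a)

### C.1 Conventions

These conventions also apply in Appendix D.

**Normalization.** On a finite index set $I$, inner products and norms are averages: $\langle x,y\rangle=\operatorname{avg}_I xy$ and $\|x\|_r^r=\operatorname{avg}_I|x|^r$. Let $\mathbf e_c$ be $|I|$ times the indicator of $c$, so that $\|\mathbf e_c\|_1=1$ and $\langle\mathbf e_c,x\rangle=x_c$. Products and scalar functions of vectors are taken coordinatewise. Error terms in vector equations are measured in $\|\cdot\|_1$. We repeatedly use
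$$\big|\operatorname{avg}_{c,d}K_{cd}\,x_cy_d\big|\le\max_{c,d}|K_{cd}|\;\|x\|_1\|y\|_1.\tag{4}$$

**Smooth utilities.** We identify sets of cells with vertices of $[0,1]^V$. For $x\in[0,1]^V$, put $z=\operatorname{avg}x$ and $\partial_c=n^2\,\partial/\partial x_c$. Then $\partial_cx=\mathbf e_c$ and $\partial_cz=1$. We always write $c=(i,j)$ and $d=(i',j')$.

Suppose that $G$ is continuous on $[0,1]^V$ and smooth away from $0$, and that
$$G(0)=0,\qquad\partial_cG\ge0,\qquad\partial_c\partial_dG\le0\quad\text{for all }c,d.\tag{5}$$
Integrating along edges and two-dimensional faces shows that $G$ restricts to a cell utility.

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

**Regular sets.** Given $\beta$ and $T$, let $A=\mathbf 1_T/\beta$, viewed as an $n\times n$ matrix, and let $\tau=\langle A,x\rangle$. Let $J$ be the all-ones matrix. Call $T$ *regular* if the usual spectral norm of $A-J$ is at most $n^{4/5}$.

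For a random set of density $\beta$, the entries of $A-J$ are independent, centered and bounded. Hence $\mathbb E\operatorname{tr}\big[((A-J)(A-J)^\top)^2\big]=O_\beta(n^3)$. By Markov's inequality, $T$ is regular with probability $1-o(1)$.

Every $o(1)$ refers to $n\to\infty$ with the other parameters fixed. It is uniform in $x$, $c$, $d$ and the regular set.

### C.2 The Cancelling Function

Fix a regular $T$ and a small $\delta>0$. Define a symmetric nonnegative kernel and a deviation vector by
$$K_{cd}=A_{ij'}A_{i'j},\qquad(Kx)_c=\operatorname{avg}_dK_{cd}x_d,\qquad w=Kx-z.$$
Let $\chi(0)=0$ and $\chi'(t)=\theta(|t|/\delta)$. Then $\chi$ vanishes on $[-\delta,\delta]$, $0\le\chi'\le1$, and $|\chi(t)-t|\le2\delta$. Set
$$\hat x=x\,\chi'(w),\qquad Q=\langle x,Kx\rangle-2\langle x,\chi(w)\rangle+\langle\hat x,K\hat x\rangle.$$
The first term of $Q$ performs the cancellation on rectangles. The second flattens its gradient, and the third restores the sign of its second derivatives.

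**Lemma C.1.** *On $[0,1]^V$,*
$$Q=z^2+o(1),\qquad|\partial_cQ-2z|\le4\delta+o(1),\qquad\partial_c\partial_dQ\ge-o(1).$$
*If $x$ is a rectangle and $\max_c|w_c|\le\delta$, then $Q=\tau^2$.*

*Proof.* As a matrix, $w=n^{-2}(Ax^\top A-Jx^\top J)$. Regularity therefore gives $\|w\|_2\le3n^{-1/5}$. So $\chi$ and its derivatives vanish at $w_c$ for all but an $o(1)$ fraction of the cells. This proves the first estimate.

The derivatives $\partial_cw_d=K_{cd}-1$ are bounded and do not depend on $x$. Write $\chi'_c=\chi'(w_c)$. Then
$$\partial_c\langle x,\chi(w)\rangle=\chi(w_c)+o(1),\qquad\partial_c\partial_d\langle x,\chi(w)\rangle=(K_{cd}-1)(\chi'_c+\chi'_d)+o(1).$$
The omitted terms are averages of bounded quantities supported on the exceptional cells. In the same way, $\hat x=o(1)$, $\partial_c\hat x=\chi'_c\mathbf e_c+o(1)$, and $\|\partial_c\partial_d\hat x\|_1$ is bounded. By (4),
$$\partial_c\langle\hat x,K\hat x\rangle=o(1),\qquad\partial_c\partial_d\langle\hat x,K\hat x\rangle=2K_{cd}\chi'_c\chi'_d+o(1).$$
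Adding the three terms of $Q$ gives
$$\partial_cQ=2z+2\big(w_c-\chi(w_c)\big)+o(1),$$
$$\partial_c\partial_dQ=2K_{cd}(1-\chi'_c)(1-\chi'_d)+2\chi'_c+2\chi'_d+o(1).$$
Both derivative bounds follow.

On a rectangle, $x_{ij}x_{i'j'}=x_{ij'}x_{i'j}$, so $\langle x,Kx\rangle=\tau^2$. The other two terms of $Q$ vanish when $\max_c|w_c|\le\delta$. ∎

### C.3 Proof of Theorem 3.2

Fix a small $\eta>0$. For $z\ge\eta/2$ and large $n$, the function $\rho=\sqrt Q$ is smooth, with
$$\partial_c\rho=\frac{\partial_cQ}{2\rho},\qquad\partial_c\partial_d\rho=\frac{\partial_c\partial_dQ}{2\rho}-\frac{\partial_c\rho\,\partial_d\rho}{\rho}.$$
Choose $\delta$ small enough in terms of $\eta$. By Lemma C.1, on this region and for large $n$,
$$\rho=z+o(1),\qquad|\partial_c\rho-1|\le\eta,\qquad\partial_c\partial_d\rho\ge-1/z-\eta.\tag{6}$$
For a large absolute constant $C$, define
$$g(z)=z\ln\frac{e^2}{z}+\eta\Big(2z-\frac{z^2}{2}\Big)+\frac{C\eta}{\beta}\big(1-e^{-z/\eta}\big),$$
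$$G=g(z)+\theta(z/\eta)\,(\tau-\rho).$$
The last term is taken to be zero for $z\le\eta$.

**Validity.** We have
$$g'\ge1+\eta+\frac C\beta e^{-z/\eta},\qquad g''=-\frac1z-\eta-\frac{C}{\beta\eta}e^{-z/\eta}.$$
Now differentiate $\theta(z/\eta)(\tau-\rho)$. By (6), the term in which $\theta$ is not differentiated is at least $-1-\eta$ in a first derivative, and at most $1/z+\eta$ in a second derivative.

The remaining terms occur only for $\eta\le z\le2\eta$. There $|\tau-\rho|=O(\eta/\beta)$, because $\tau\le z/\beta$, and $|\partial_c(\tau-\rho)|=O(1/\beta)$. These terms therefore contribute $O(1/\beta)$ to a first derivative and $O(1/(\beta\eta))$ to a second. So (5) holds for large $C$.

Let $U_T$ be the restriction of $G$ when $T$ is regular, and let $U_T=0$ otherwise.

**Part (a).** By (6) and the bound $\tau\le z/\beta$, everywhere on the cube
$$G=\tau+z\ln(e/z)+O(\eta/\beta)+o(1).$$
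For $z\ge1-n^{-2}$, we have
$$\partial_cG=A_c+g'(z)-\partial_c\rho=A_c+O(\eta/\beta)+o(1).$$
Integrating along the edge from $V\setminus c$ to $V$ gives the same estimate for $n^2U_T(c\mid V\setminus c)$. Both claims follow when $\eta$ is small enough.

**Part (b).** Fix a rectangle $S\times F$ that does not depend on $T$. At this point
$$(Kx)_{ij}=\Big(\frac1n\sum_{j'\in F}A_{ij'}\Big)\Big(\frac1n\sum_{i'\in S}A_{i'j}\Big).$$
There are $2n$ such factors, with means $|F|/n$ or $|S|/n$. By Hoeffding's inequality, all of them are within $\delta/3$ of their means, except with probability at most $4n\exp(-2\beta^2\delta^2n/9)$. In that event $\max_c|w_c|\le\delta$. If $T$ is also regular, Lemma C.1 gives $Q=\tau^2$, and hence $G=g(z)$.

Fix the algorithm's random choices and run it with the answers $g(|S||F|/n^2)$. The queries in this run do not depend on $T$. Take $c_0=\beta^2\delta^2/9$. By a union bound, with probability $1-o(1)$ all these answers agree with $U_T$. The true run then coincides with this one. ∎

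### C.4 Proof of Theorem 3.3(a)

Apply Theorem 3.2 with $\beta=\alpha/2$. With probability $1-o(1)$, the output of the selector equals the output $X_0$ of the run with answers given by $g$. This set is independent of $T$, so $\mathbb E|X_0\cap T|/(\beta n^2)\le\alpha$. Since $z\ln(e/z)$ is increasing and the utilities are bounded,
$$\mathbb E\,U_T(X)\le\alpha+\alpha\ln(e/\alpha)+\varepsilon+o(1).$$
With probability $1-o(1)$, we have $|T|=(\beta+o(1))n^2\le k$. Padding $T$ to $k$ cells shows that
$$\mathbb E\,\mathrm{OPT}\ge1+\alpha\ln(e/\alpha)-\varepsilon-o(1).$$
The ratio of the selector is at most the quotient of these two bounds. For small $\varepsilon$ and large $n$, this is below $\alpha+\alpha\ln(e/\alpha)=\alpha(\ell+2)$. ∎

## Appendix D. Proof of Theorem 3.4(a)

The utility of Appendix C is exposed by rare rectangles whose columns are correlated with a row of $T$, or whose rows are correlated with a column. We now damp the value of $T$ in such rows and columns, so that the cancellation becomes exact on all rectangles.

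Let $L=\lceil\sqrt{2/\alpha}\rceil\ge2$ and $\lambda=1/L$. Then $\lambda^2\le\alpha/2$ and $\alpha=O(\lambda^2)$. Color the cells independently and uniformly with $L^2$ colors. For large $n$, this gives disjoint sets $T^1,\dots,T^L$, each regular with $\beta=\lambda^2$.

In this appendix, constants in $O(\cdot)$ are absolute, while the rates in $o(1)$ may depend on $\lambda$.

### D.1 The Cancelling Functions

Fix one of the sets $T^l$ and omit its superscript. Let $a_i=\operatorname{avg}_jx_{ij}$ and $b_j=\operatorname{avg}_ix_{ij}$ be the row and column densities. Define
$$[a,b]=\operatorname{avg}_{i,j}A_{ij}a_ib_j,\qquad u_i=[\mathbf e_i,b],\qquad v_j=[a,\mathbf e_j].$$
Regularity gives $\|u-z\|_2=o(1)$ and $\|v-z\|_2=o(1)$. Also,
$$\partial_ca=\mathbf e_i,\qquad\partial_cb=\mathbf e_j,\qquad\partial_cu_{i'}=A_{i'j},\qquad\partial_cv_{j'}=A_{ij'}.$$

Let $\varphi(0)=0$ and $\varphi'(t)=1-\theta(t/(3\lambda))$, and put $\kappa(t)=\varphi(t)/t$ with $\kappa(0)=1$. On $[0,\infty)$, the function $\varphi$ is concave, nondecreasing and at most $6\lambda$. Moreover, $0<\kappa\le1$, $\kappa=1$ on $[0,3\lambda]$, and $t\kappa'(t)=\varphi'(t)-\kappa(t)\in[-1,0]$. Set
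$$P=\operatorname{avg}_{i,j}A_{ij}\,\kappa(u_i)\kappa(v_j)\,x_{ij},\qquad Q=[a\kappa(u),\,b\kappa(v)],\qquad R=[a(u-z)^2,\,b(v-z)^2].$$
All three are nonnegative, and $P\le\tau\le1+o(1)$. On a rectangle $a_ib_j=zx_{ij}$, so
$$Q=zP\quad\text{on every rectangle}.\tag{7}$$

**Lemma D.1.** *On the whole cube, $R=o(1)$, $\partial_cR=o(1)$ and $\partial_c\partial_dR\ge-o(1)$. For $z\le2\lambda$,*
$$P=\tau+o(1),\qquad-o(1)\le\partial_cP\le A_c+o(1),\qquad\partial_c\partial_dP\le o(1),$$
$$Q=z^2+o(1),\qquad|\partial_cQ|\le12\lambda+o(1),\qquad\partial_c\partial_dQ\ge-2L^4\,\partial_c\partial_dR-o(1).$$

*Proof.* **The function $R$.** The vector $a(u-z)^2$ is $o(1)$. Its first derivative is $(u_i-z)^2\mathbf e_i+o(1)$, and its second derivatives have bounded $\|\cdot\|_1$ norm. The corresponding statements hold for $b(v-z)^2$. By (4), $R$ and $\partial_cR$ are $o(1)$, and
$$\partial_c\partial_dR=A_{ij'}(u_i-z)^2(v_{j'}-z)^2+A_{i'j}(u_{i'}-z)^2(v_j-z)^2+o(1).\tag{8}$$

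**The function $P$.** From now on let $z\le2\lambda$. All but $o(n)$ coordinates of $u$ and $v$ are then at most $3\lambda$. At those coordinates $\kappa=1$ and its derivatives vanish. Hence $P=\tau+o(1)$ and $\partial_cP=A_c\kappa(u_i)\kappa(v_j)+o(1)$.

In $\partial_c\partial_dP$, the terms in which one derivative falls on $x$ are nonpositive, since $\kappa'\le0$ and $u,v$ are nondecreasing in $x$. The other terms are bounded averages supported on exceptional rows or columns, so they are $o(1)$.

**The function $Q$.** The vector $\hat a=a\kappa(u)$ satisfies
$$\hat a=a+o(1),\qquad\partial_c\hat a=\kappa(u_i)\mathbf e_i+o(1),$$
$$\partial_c\partial_d\hat a=A_{ij'}\kappa'(u_i)\mathbf e_i+A_{i'j}\kappa'(u_{i'})\mathbf e_{i'}+o(1).$$
The symmetric formulas hold for $b\kappa(v)$. By (4), $Q=z^2+o(1)$ and $\partial_cQ=\varphi(u_i)+\varphi(v_j)+o(1)$. Furthermore,
$$\partial_c\partial_dQ=A_{ij'}\,\omega(u_i,v_{j'})+A_{i'j}\,\omega(u_{i'},v_j)+o(1),$$
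where
$$\omega(s,t)=\kappa(s)\kappa(t)+s\kappa'(s)+t\kappa'(t).$$
If $s\le3\lambda$, then $\omega(s,t)=\varphi'(t)\ge0$. Symmetrically, $\omega\ge0$ if $t\le3\lambda$. Otherwise $\omega\ge-2$ and $(s-z)^2(t-z)^2\ge\lambda^4$. In every case,
$$\omega(s,t)\ge-2L^4(s-z)^2(t-z)^2.$$
Comparing with (8) completes the proof. ∎

### D.2 The Utilities

Define two cutoffs and a linear statistic common to all $l$:
$$\bar\theta(z)=1-\theta(z/\lambda),\qquad\xi(z)=\frac{\bar\theta(z)\,\theta(8z/\lambda^2)}{z},\qquad\sigma=z+\lambda\sum_{l=1}^L\tau^l.$$
Write $\sigma_c=\partial_c\sigma$, so that $\sigma_c\ge\max(1,\lambda A^l_c)$ for every $l$. For a large absolute constant $C$, put
$$\Psi^l=\bar\theta(z)P^l-\xi(z)Q^l,\qquad\Phi^l=\theta(\sigma/\lambda^2)\,\Psi^l,$$
$$G^0=C\Big[Lz+\big(1-e^{-z/\lambda}\big)+\lambda\ln\big(1+z/\lambda^2\big)+\lambda\big(1-e^{-\sigma/\lambda^2}\big)\Big]-16L^6\sum_{l=1}^LR^l.$$

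**Lemma D.2.** *For large $n$, each function $G^l=G^0+\Phi^l$ satisfies (5), and $G^l=G^0$ on every rectangle.*

*Proof.* Clearly $G^l(0)=0$. Fix $l$, omit it from the notation, and put $\bar z=z+\lambda^2$. The function $\Psi$ vanishes for $z\ge2\lambda$. For $r\le2$, the cutoffs satisfy
$$\bar\theta'\le0,\qquad\bar\theta^{(r)}=O(L^r),\qquad0\le\xi\le8L^2,\qquad\xi^{(r)}=O(\bar z^{-1-r}).$$

The first derivative of $\Psi$ is $\bar\theta\,\partial_cP+\bar\theta'P-\xi\,\partial_cQ-\xi'Q$. Lemma D.1 gives
$$-O(L)\le\partial_c\Psi\le A_c+O(L).\tag{9}$$
The second derivative is
$$\bar\theta\,\partial_c\partial_dP+\bar\theta'(\partial_cP+\partial_dP)+\bar\theta''P-\xi\,\partial_c\partial_dQ-\xi'(\partial_cQ+\partial_dQ)-\xi''Q.$$
For $z\le2\lambda$, Lemma D.1 bounds these six terms from above by, in order,
$$o(1),\quad o(1),\quad O(L^2),\quad16L^6\,\partial_c\partial_dR+o(1),\quad O(\lambda\bar z^{-2}),\quad O(L^2).$$

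In passing from $\Psi$ to $\Phi$, derivatives of $\theta(\sigma/\lambda^2)$ occur only where $\sigma\le2\lambda^2$. There $\tau\le2\lambda$ and $z\le2\lambda^2$, so $|\Psi|=O(\lambda)$. Also $|\partial_c\Psi|=O(L\sigma_c)$ by (9). Using $\partial_c\partial_dR\ge-o(1)$, we obtain
$$\partial_c\Phi\ge-O(L)-O(L\sigma_c)\,\mathbf 1[\sigma\le2\lambda^2],$$
$$\partial_c\partial_d\Phi\le O\Big(L^2\,\mathbf 1[z\le2\lambda]+\lambda\bar z^{-2}+L^3\sigma_c\sigma_d\,\mathbf 1[\sigma\le2\lambda^2]\Big)+16L^6\,\partial_c\partial_dR+o(1).$$
On the other hand, direct differentiation and Lemma D.1 give
$$\partial_cG^0\ge C\big(L+L\sigma_ce^{-\sigma/\lambda^2}\big)-o(1),$$
$$\partial_c\partial_dG^0\le-C\Big(L^2e^{-z/\lambda}+\lambda\bar z^{-2}+L^3\sigma_c\sigma_de^{-\sigma/\lambda^2}\Big)-16L^6\,\partial_c\partial_dR+o(1).$$
For large $C$, these bounds dominate the previous two term by term. The $o(1)$ errors are absorbed because $L\ge2$ and $\lambda\bar z^{-2}\ge\lambda/4$. This proves (5).

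On a rectangle, regularity gives $\tau^l=z+o(1)$ for every $l$, and so $\sigma=2z+o(1)$. If $\sigma\le\lambda^2$, then $\Phi=0$. Otherwise $z\ge\lambda^2/4$, so $\xi=\bar\theta/z$, and $\Psi=0$ by (7). ∎

### D.3 Completing the Proof

Let $U^l$ be the restriction of $G^l$ to sets of cells. By Lemma D.2, the cell utilities $U^1,\dots,U^L$ have the same 2D utility. The output of any selector therefore has the same distribution for all of them.

At $x=\mathbf 1_{T^l}$, we have $z=\lambda^2+o(1)$, so $|T^l|\le k$. We also have $z<\lambda$ and $\sigma=\lambda^2+\lambda+o(1)>2\lambda^2$. Thus
$$\Phi^l=P^l-Q^l/z=1-\lambda^2+o(1).$$
Since $G^0\ge-o(1)$, each $U^l$ has $\mathrm{OPT}\ge1/2$.

Now let $X$ be any set of at most $k$ cells. Then $G^0\le C(3L\alpha+\lambda)$ and $\Phi^l\le\tau^l$ at $X$. The sets $T^l$ are disjoint, so $\frac1L\sum_l\tau^l\le L\alpha$. Hence
$$\frac1L\sum_{l=1}^LU^l(X)\le C(3L\alpha+\lambda)+L\alpha=O(\sqrt\alpha).$$
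Taking the expectation over the output of the selector, some $l$ has $\mathbb E\,U^l(X)=O(\sqrt\alpha)$, while its optimum is at least $1/2$. ∎
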